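\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE\bf A Majority of Mediators Stabilizes Remote Synchronization at Every Phase Shift in All but at Most Nine Complete Bipartite Kuramoto-Sakaguchi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\ge2$ oscillators interact only through $m$ common neighbors, called mediators, in a complete bipartite Kuramoto-Sakaguchi network with identical frequencies, equal weights and phase shift $\alpha\in(0,\pi/2)$. Qin, Cao, Anderson, Bassett and Pasqualetti conjectured that remote synchronization of the $n$ oscillators is stable for every $\alpha$ when $m>n$. We prove this for all but nine small networks. For those nine we prove it when $\alpha<\frac\pi2-\frac12\arcsin\frac1{m-1}$, a range that contains the simulations behind the conjecture. Stability means exponential attraction from an open set of initial phases. With the same possible exceptions, the exact criterion for stability is $m+n\cos2\alpha>0$. When it fails, almost no solution synchronizes remotely. For $n+m\cos2\alpha<0$, the solutions we obtain are chimeras that last forever. Finally, for $\pi/4<\alpha<\pi/2$ and sufficiently many added mediators, the mechanism persists inside an arbitrary network.
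\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{rain} regions can oscillate in synchrony without being anatomically connected. This \emph{remote synchronization} has been related to network symmetry \cite{Nicosia}, and it is more pronounced between regions that share many neighbors \cite{VH}. The nodes that relay it need not be coherent themselves \cite{ZMN}.

To explain the role of shared neighbors, Qin et al.\ \cite{Qin} studied $n$ Kuramoto-Sakaguchi oscillators, each linked to the same $m$ \emph{mediators}. For $m<n$ they found the phase shift at which phase-locked remote synchronization loses stability. With $n=3$ and $m=4$, their simulations showed a different behavior. The three mediated oscillators synchronized even at very large phase shifts, while the mediators locked neither to them nor to one another. They conjectured that a majority of mediators overcomes every phase shift.

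Two features make this conjecture difficult. At large phase shifts the relevant solutions are not locked, so there is no equilibrium at which to linearize. Moreover, the flow preserves volume at $\alpha=\pi/2$. As $\alpha$ approaches this value, the dissipation that produces attraction vanishes, while the effects of finite size do not.

\textbf{Related work}: Remote synchronization in stars is analyzed in \cite{QKC}. When the mediated oscillators coincide, the bipartite network is itself a weighted star. For infinitely many leaves and uniformly distributed constants of motion, Vlasov, Pikovsky and Macau \cite{VPM} reduced such a star to an autonomous planar system and found its stable asynchronous states. Pom\'es, Pietras and Montbri\'o \cite{PPM} recently studied detuned bipartite networks. They treat locked states at finite size and partially synchronized states in the infinite-size limit. These two papers are the closest to ours, but they do not establish the stability of unlocked states in a given finite network.

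Chimeras in two small populations are investigated numerically in \cite{PAAL}, and weak chimeras are constructed by weakly coupling suitable subnetworks in \cite{AB,BA}. The existence of splay states, in which the oscillators follow one waveform at equal time lags, is proved for Josephson arrays in \cite{AGM}. Attracting families of periodic orbits that contain splay states are obtained in \cite{RZP} by perturbing a truncated system.

We use the Watanabe-Strogatz reduction \cite{WS} in its M\"obius form \cite{MMS}. The potential $V$ below comes from \cite{WS,CEM}, and the formula for the mean field with evenly spaced constants is known from \cite{PR,MMS}.

\textbf{Contributions}: First, we prove the conjecture for all but nine networks, and for those nine outside an explicit interval next to $\pi/2$. A surplus of one mediator suffices at every phase shift if $n\ge9$, a surplus of two if $n\ge4$, and a surplus of three always. Second, we prove a matching converse: at and beyond the threshold of \cite{Qin}, remote synchronization has probability zero, whether it is locked or not. Third, we show that the unlocked solutions we construct are permanent chimeras and fill an open set. Fourth, for $\alpha>\pi/4$ and many mediators, we allow the mediated oscillators to belong to an arbitrary network. As in \cite{Qin}, delays on the mediators' edges are represented by the phase shift.

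\textbf{Paper organization}: Section \ref{sec:form} sets up the problem. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:gen} treats general networks, and Section \ref{sec:con} concludes. Two technical lemmas are in the Appendix.

\textbf{Notation}: We write $\mathcal N_m=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$. Phases are lifted continuously to $\mathbb R$ when needed. For a $2\pi$-periodic function $f$, $\av f$ is its mean and $\|f\|=\av{f^2}^{1/2}$. Also, $\osc f=\sup f-\inf f$.

\section{Problem Formulation}\label{sec:form}

Let $n\ge2$, $m\ge1$ and $\alpha\in(0,\pi/2)$. In a frame rotating at the common natural frequency, the model of \cite{Qin} is
\begin{subequations}\label{model}
\begin{align}
\dot\theta_j&=\sum_{p=1}^m\sin(\phi_p-\theta_j-\alpha),&&j\in\mathcal N_n,\label{model:a}\\
\dot\phi_p&=\sum_{j=1}^n\sin(\theta_j-\phi_p-\alpha),&&p\in\mathcal N_m.
\end{align}
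\end{subequations}
The $\theta_j$ are the phases of the mediated oscillators, and the $\phi_p$ are those of the mediators. Define the mismatch $E=\max_{j,k}|e^{\ii\theta_j}-e^{\ii\theta_k}|$. The remote synchronization manifold $\mathcal M=\{E=0\}$ is invariant.

Adding $\pi$ to every $\phi_p$ preserves $\mathcal M$ and reverses time, so each attracting part of $\mathcal M$ has a repelling copy. Stability must therefore refer to a part of $\mathcal M$, as it does in \cite{Qin}. The next definition does so without requiring phase locking.

\begin{definition}\label{def}
Remote synchronization is \emph{stable} if there are constants $K,\gamma>0$ and an open subset $\mathcal U$ of the $(n+m)$-torus, with $\mathcal U\cap\mathcal M\ne\emptyset$, such that every solution starting in $\mathcal U$ satisfies
\[
E(t)\le Ke^{-\gamma t}E(0),\qquad t\ge0.
\]
A solution is a \emph{chimera} if $E(t)\to0$ and, for all $j$ and $p\ne q$,
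\[
\inf_{t\ge0}|e^{\ii\phi_p}-e^{\ii\phi_q}|>0,\qquad
\liminf_{t\to\infty}\frac{\phi_p-\theta_j}{t}>0.
\]
\end{definition}

Our goal is to determine the triples $(n,m,\alpha)$ for which remote synchronization is stable.

\section{Main Results}\label{sec:main}

For $m\ge3$ let $\alpha_m=\frac\pi2-\frac12\arcsin\frac1{m-1}$. Define the set of nine pairs
\[
\mathcal X=\{(n,n+1):2\le n\le8\}\cup\{(2,4),(3,5)\}.
\]
Call $(n,m,\alpha)$ \emph{exceptional} if $(n,m)\in\mathcal X$ and $\alpha\ge\alpha_m$.

\begin{theorem}\label{main}
\textbf{(Criterion for stable remote synchronization)} Consider \eqref{model} with $n\ge2$, $m\ge1$ and $\alpha\in(0,\pi/2)$.

(i) If $m+n\cos2\alpha>0$ and $(n,m,\alpha)$ is not exceptional, then remote synchronization is stable. If, in addition, $n+m\cos2\alpha<0$, then $\mathcal U$ can be chosen so that every solution starting in it is a chimera.

(ii) If $m+n\cos2\alpha\le0$, then the initial conditions for which $E(t)\to0$ form a set of Lebesgue measure zero.
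\end{theorem}

Hence, for $(n,m)\notin\mathcal X$, remote synchronization is stable for every phase shift \emph{if and only if} $m\ge n$. The unlocked simulations in \cite{Qin} use $(n,m)=(3,4)$ with $\alpha=1.35$ and $\alpha=1.4$. Since $\alpha_4=1.4008\ldots$, neither case is exceptional, and the theorem gives an open set of chimeras for both. We make no claim about exceptional triples.

\subsection{Intermediate Results}

While $E<1/2$, write $\sum_je^{\ii\theta_j}=nRe^{\ii\Theta}$. Then $1-E\le R\le1$ and $\delta_j:=\theta_j-\Theta=O(E)$. Define
\begin{gather*}
u_p=\phi_p-\Theta+\alpha,\qquad U=\frac1m\sum_pe^{\ii u_p},\\
a+\ii b=\frac mn e^{\ii(\pi-2\alpha)},\qquad -\kappa+\ii F=(a+\ii b)U,
\end{gather*}
and $\eps=a-1$. Thus $b>0$ and $n\eps=-(n+m\cos2\alpha)$.

Unless stated otherwise, this subsection uses the time $\int nR\,dt$, again denoted by $t$. The change does not affect Definition \ref{def}. In this time, $\dot\phi_p=-\sin u_p$ and
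\[
R\dot\theta_j=-F\cos\delta_j-\kappa\sin\delta_j .
\]
Moreover, $\dot\Theta$ is the convex combination of the $\dot\theta_j$ with weights $\cos\delta_j/(nR)$. Therefore $\Delta:=-\dot\Theta-F$ is $O(E)$, and
\begin{gather}
\dot u_p=F+\Delta-\sin u_p,\label{u}\\
\frac d{dt}\log|e^{\ii\theta_j}-e^{\ii\theta_k}|=-\kappa+O(E)\label{trans}
\end{gather}
for any two distinct phases $\theta_j,\theta_k$. To prove stability, we need $\int\kappa\,dt$ to grow linearly.

The Watanabe-Strogatz substitution solves \eqref{u} in the form
\begin{gather}
e^{\ii u_p}=e^{\ii\chi}\frac{\bar z-\xi_p}{1-z\xi_p},\label{mob}\\
\dot z=\tfrac12(1-\rho^2)e^{\ii\chi},\qquad \dot\chi=F+\Delta-H.\label{ws}
\end{gather}
Here the $\xi_p$ are constants of modulus one, $\rho=|z|<1$, and
\[
\zeta=\bar ze^{\ii\chi}=X+\ii H .
\]
To verify this, note that \eqref{mob} and the equation for $z$ give
\begin{equation}\label{ids}
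\begin{aligned}
u_p&=\chi-2\arg(1-z\xi_p)+\text{const},\\
e^{\ii u_p}&=\zeta+2\tfrac d{dt}\log(1-z\xi_p).
\end{aligned}
\end{equation}
Hence $\dot u_p=\dot\chi+H-\sin u_p$, which is \eqref{u}. From \eqref{ws},
\begin{equation}\label{zeta}
\dot\zeta=\tfrac12(1-\zeta^2)+\ii(F+\Delta)\zeta,\qquad
\frac{\dot z}z=\frac{1-\rho^2}{2\rho^2}\,\zeta .
\end{equation}
Set
\begin{align*}
V&=-\log(1-\rho^2)+\frac2m\sum_p\log|1-z\xi_p|,\\
A&=\frac2m\sum_p\arg(1-z\xi_p)\in(-\pi,\pi).
\end{align*}
Averaging \eqref{ids} over $p$ gives $U=\dot V+\ii(H+\dot A)$. Consequently,
\begin{align}
\kappa&=bH+b\dot A-a\dot V,\label{kappa}\\
\dot\chi&=\eps H+b\dot V+a\dot A+\Delta.\label{chi}
\end{align}
We denote by $\xi^*$ the evenly spaced constants $\xi_p^*=e^{2\pi\ii p/m}$.

Our first result rests on the fact that, at $\xi^*$, finite size can turn $U$ away from $\zeta$ by an angle of at most $\arcsin\frac1{m-1}$. This traps $\zeta$ in the upper half of the unit disc, however complicated its motion may be.

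\begin{proposition}\label{trap}
\textbf{(Trapping region)} Let $m>n\ge2$, $\eps\ge0$ and $\sin2\alpha>1/(m-1)$. Then remote synchronization is stable. If $\eps>0$, then $\mathcal U$ can be chosen to consist of initial conditions of chimeras.
\end{proposition}

\begin{IEEEproof}
In this proof, $K$ denotes positive constants that depend only on $n,m,\alpha$. We first choose a small $c>0$ and then a much smaller $\eta>0$. Take $z(0)=0$, $E(0)<\eta$, and $\xi$ in the neighborhood $\Xi$ that Lemma \ref{sector} in the Appendix provides for $\eta$. Let $[0,t_*)$ be the maximal interval on which $E<\eta$. All estimates below refer to this interval.

\emph{Step 1: $H$ becomes and stays positive.} Let $\mathcal S$ be the compact set in Lemma \ref{sector}. Since $\arg(a+\ii b)=\pi-2\alpha$ and $\sin2\alpha>1/(m-1)$, there is $b_0>0$ with $\im((a+\ii b)w)\ge b_0$ for all $w\in\mathcal S$. The lemma then gives, at each time,
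\[
F+\Delta=\tilde aH+\tilde bX+O(\eta),\qquad |\tilde a|\le K,\quad b_0\le\tilde b\le K.
\]
By \eqref{zeta},
\begin{align*}
\dot H&=X(F+\Delta-H),\\
\dot X&=\tfrac12(1-X^2+H^2)-H(F+\Delta).
\end{align*}
Let $\Phi=H+cX$. Whenever $|\Phi|\le2c$, we have $|H|\le3c$, and so
\[
\dot\Phi\ge(b_0-\tfrac c2)X^2-Kc|X|+\tfrac c2-Kc^2-K\eta .
\]
For $c\le b_0$, the first two terms sum to at least $-Kc^2$. Thus $\dot\Phi\ge c/4$ on this strip if $c$ and then $\eta$ are small enough. Since $\Phi(0)=0$, we obtain $\Phi\ge2c$ for $t\ge8$. In particular,
\begin{equation}\label{Hc}
\rho\ge H\ge c\qquad\text{for }t\ge8.
\end{equation}

\emph{Step 2: $V$ grows slowly at most.} For $t\ge8$ we can write $\chi=\arg z+\arg\zeta$ with $\arg\zeta\in(0,\pi)$. The definition of $V$ gives $1-\rho^2\le4e^{-V}$, so \eqref{zeta} and \eqref{Hc} imply
\[
0<\tfrac d{dt}\arg z\le2e^{-V}/c .
\]
Choose $V_1\ge8$ with $2e^{-V_1}/c\le\eta$. Since $V(0)=0$ and $|\dot V|\le|U|\le1$, we have $V\le V_1$ on $[0,8]$. If $V(t)>V_1$, let $t_1\ge8$ be the last earlier time at which $V=V_1$. Then $\chi(t)-\chi(t_1)\le\pi+\eta(t-t_1)$. Integrating \eqref{chi} over $[t_1,t]$ yields
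\begin{equation}\label{Vbound}
b\,(V(t)-V_1)\le K+(K\eta-\eps c)(t-t_1).
\end{equation}
As $\eps\ge0$, it follows that $V(t)\le V_1+K+K\eta t$ at all times.

\emph{Step 3: contraction.} By \eqref{kappa}, \eqref{Hc} and Step 2,
\[
\int_0^t\kappa\,dt\ge(bc-K\eta)t-aV_1-K .
\]
For small $\eta$, \eqref{trans} now gives $E(t)\le K_\eta e^{-bct/2}E(0)$ with a constant $K_\eta\ge1$. If $E(0)<\eta/K_\eta$, then $t_*=\infty$. Taking $\chi(0)=0$, the conditions $E(0)<\eta/K_\eta$ and $(-e^{\ii u_p(0)})_p\in\Xi$ define an open set that meets $\mathcal M$. This proves stability.

If $\eps>0$, choose $\eta$ also small compared with $\eps c$. Then \eqref{Vbound} bounds $V$ from above. By Lemma \ref{sector}, $V$ is bounded and $\sup_t\rho<1$, so \eqref{mob} keeps the mediators uniformly apart. Finally, \eqref{chi} gives $\liminf\chi/t\ge\eps c/2$, and $\phi_p-\theta_j-\chi$ is bounded by \eqref{ids}. Hence the solution is a chimera.
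\end{IEEEproof}

For $\alpha\ge\alpha_m$ this trapping argument no longer applies. We construct a stable periodic orbit instead, using estimates that need no positive lower bound on $b$.

\begin{proposition}\label{splay}
\textbf{(Stable splay state)} Let $m>n\ge2$, $(n,m)\notin\mathcal X$ and $\alpha_m\le\alpha<\pi/2$. Then \eqref{model} has a solution in $\mathcal M$ with $e^{\ii u_p(t+\tau)}=e^{\ii u_{p+1}(t)}$ for some $\tau>0$, indices being taken modulo $m$. It is orbitally stable modulo common rotations. Remote synchronization is stable on a neighborhood $\mathcal U$ of this solution, and all solutions starting in $\mathcal U$ are chimeras.
\end{proposition}

\begin{IEEEproof}
Lemma \ref{numbers} in the Appendix shows that $\eps>0$ and supplies the numerical bounds on the coefficients used below.

\emph{Step 1: a periodically forced planar system.} Work on $\mathcal M$ with $\xi=\xi^*$. Then $\Delta=0$ and $\sum_p\log(1-z\xi_p)=\log(1-z^m)$. In the region $H>0$, set
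\[
x=-m\log\rho,\qquad s=m\arg z,\qquad \sigma=\arg\zeta-\pi/2 .
\]
Define $\hat a=a/(m\eps)$, $\hat b=b/(m\eps)$, and
\begin{equation}\label{coef}
\begin{aligned}
P(x)&=\eps\,(\coth(x/m)-1),\\
\nu(x)&=-\frac{P_x}{m}=\frac{P(P+2\eps)}{m^2\eps}=\frac{\eps}{m^2\sinh^2(x/m)},\\
g(x,s)&=\tfrac2m\im\big[(a+\ii b)\log(1-e^{-x+\ii s})\big].
\end{aligned}
\end{equation}
The function $P$ is positive, decreasing and convex. It equals $1$ at $x_0=\frac m2\log(1+2\eps)$. Let $x_1=x_0-0.2$.

By \eqref{zeta}, $s$ is increasing, $H\,dt=P\,ds/(m\eps)$, and $X=-H\tan\sigma$. Also, $\dot\chi=\eps H+bX+\dot g$ and $\chi=s/m+\sigma+\pi/2$. With a prime denoting $d/ds$, we obtain the case $\lambda=1$ of
\begin{equation}\label{planar}
x'=\tan\sigma,\qquad
\sigma'=\frac{P-1}m-\hat bPx'+\lambda\frac d{ds}g(x,s).
\end{equation}
For $\lambda\in[0,1]$, call a $2\pi$-periodic solution with $x>0$ \emph{admissible} if
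\begin{equation}\label{adm}
h:=\|x'\|\le0.11,\qquad \max|\sigma|\le0.3 .
\end{equation}
For $\lambda=0$, the constant solution $(x_0,0)$ is admissible. It is the infinite-size state of \cite{VPM}.

\emph{Step 2: admissible solutions satisfy \eqref{adm} strictly.} Averaging \eqref{planar} gives $\av P=1$. By Jensen's inequality, $\bar x:=\av x\ge x_0$. Fourier expansion gives
\[
\|x-\bar x\|\le h,\qquad |x-\bar x|\le\pi h/\sqrt3<0.2,
\]
so $x\ge x_1$ throughout. Since the mean is the best constant approximation in $\|\cdot\|$,
\begin{equation}\label{Pvar}
\|P-1\|\le\|P-P(\bar x)\|\le m\nu(x_1)h .
\end{equation}
In particular, $\|P\|^2\le1+(1.88\cdot0.11)^2$, so $\|P\|\le1.022$.

Multiply the second equation in \eqref{planar} by $x-\bar x$ and average. The term with $\hat b$ is a total derivative and drops out. Integration by parts leaves
\[
\av{\sigma x'}=\lambda\av{gx'}-\tfrac1m\av{(P-1)(x-\bar x)} .
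\]
For $|\sigma|\le0.3$ we have $\sigma\tan\sigma\ge0.969\tan^2\sigma$. Comparing $g(x(s),s)$ with $g(\bar x,s)$ gives $\|g\|\le0.063+0.204h$. Hence
\[
0.969h^2\le(0.063+0.204h)h+0.188h^2,
\]
and therefore $h\le0.063/0.577<0.11$.

Since $x$ is periodic, $\sigma$ has a zero in each period. Given $s$, integrate $\sigma'$ from the last zero before $s$. On that interval, $-\hat bP\tan\sigma$ has the sign opposite to that of $\sigma$. The integral of $P-1$ over any interval has modulus at most $\pi\|P-1\|$, because $\av{P-1}=0$. By \eqref{Pvar},
\[
|\sigma|\le\osc g+\pi\nu(x_1)h\le0.232+0.065<0.3 .
\]

\emph{Step 3: admissible solutions are exponentially stable.} The variable $y=\sigma-\lambda g+\hat b\int_{x_0}^xP$ satisfies $y'=(P-1)/m$. In the coordinates $(x,y)$, the variational equations are
\[
\tilde x'=\sec^2\!\sigma\,\big[\tilde y+(\lambda g_x-\hat bP)\tilde x\big],\qquad
\tilde y'=-\nu\tilde x .
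\]
Set $v_1=\tilde y$ and $v_2=\sqrt\nu\cos\sigma\,\tilde x$. Using \eqref{planar} and $\frac12(\log\nu)'=-(1+P/\eps)x'/m$, we find
\begin{equation}\label{var}
v_1'=-Wv_2,\qquad v_2'=Wv_1-Dv_2,
\end{equation}
where
\[
W=\sqrt\nu\sec\sigma,\qquad D=P(\hat b+\hat ax')+\lambda(g_sx'-g_x).
\]
By the Cauchy-Riemann equations, $g_x-g_sx'$ is the derivative of the periodic function $\frac2m\re[(a+\ii b)\log(1-e^{-x+\ii s})]$. Hence $\av D=\hat b>0$. The product of the two Floquet multipliers is thus $e^{-2\pi\hat b}<1$, which settles the case of nonreal multipliers.

For real multipliers, we bound the rotation of $(v_1,v_2)$. We have $\|\sec\sigma\|=\sqrt{1+h^2}\le1.0061$. Also, \eqref{coef} and $\av P=1$ give $\av\nu\le\|P\|^2\nu(x_0)$. By the Cauchy-Schwarz inequality,
\[
\int_0^{2\pi}W\,ds\le2\pi\cdot1.022\cdot\sqrt{0.116}\cdot1.0061<2.201 .
\]
Since $\av{x'}=0$, we have $\|\hat b+\hat ax'\|=(\hat b^2+\hat a^2h^2)^{1/2}\le0.1674$. Therefore
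\begin{align*}
\frac12\int_0^{2\pi}|D|\,ds&\le\pi\,(1.022\cdot0.1674+0.121\cdot1.0061)\\
&<0.921 .
\end{align*}
The angle $\varphi=\arg(v_1+\ii v_2)$ obeys $\varphi'=W-\frac12D\sin2\varphi$. Its change over one period has modulus less than $3.122<\pi$.

For a Floquet solution with a real multiplier, this change is a multiple of $\pi$, so $\varphi$ is periodic. A multiple of $\pi/2$ can only be crossed upward, and hence $\varphi$ never equals one. Thus $T=v_2/v_1$ is periodic and has a fixed sign. It satisfies
\[
(\log|T|)'=W(T+1/T)-D .
\]
Averaging and using $\av D>0$ shows that $T>0$. Then $(\log|v_1|)'=-WT<0$, so the multiplier lies in $(0,1)$.

\emph{Step 4: continuation.} An admissible solution takes the value $x_0$, because $\av P=1$. Its values therefore lie in the compact set $[x_1,x_0+0.4]\times[-0.3,0.3]$, where $x_1>0$. It follows that the set of $\lambda\in[0,1]$ with an admissible solution is closed. It is open by Steps 2 and 3 and the implicit function theorem, and it contains $0$. Hence it contains $1$.

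For $\lambda=1$, let $\tau$ be the time in which $s$ advances by $2\pi$. In this time both $\arg z$ and $\chi$ advance by $2\pi/m$. By \eqref{mob}, $e^{\ii u_p(t+\tau)}=e^{\ii u_{p+1}(t)}$. Modulo common rotations, we have obtained a periodic orbit $\Gamma$ of \eqref{model}. Over its period $m\tau$, each $u_p$ advances by $2\pi$. Integrating \eqref{chi} and \eqref{kappa} gives $\eps\int H\,dt=2\pi$ and
\begin{equation}\label{exact}
\int_0^{m\tau}\kappa\,dt=\frac{2\pi b}\eps=\frac{2\pi m\sin2\alpha}{|n+m\cos2\alpha|}>0 .
\end{equation}

\emph{Step 5: stability in the full network.} The mediators are distinct on $\Gamma$. By \eqref{mob}, their cross-ratios provide $m-3$ independent first integrals near $\Gamma$, both on and off $\mathcal M$. On the level set through $\Gamma$, the variables $(z,\chi)$ and the $n-1$ differences $\theta_j-\theta_1$ are local coordinates. The nontrivial multipliers of $\Gamma$ on this level set are the $m$th powers of the two in Step 3, and $n-1$ transverse ones. The latter equal $e^{-2\pi b/\eps}$, by \eqref{trans} and \eqref{exact}. All lie inside the unit circle.

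In a suitable norm, the return map on this level set is therefore a contraction near $\Gamma$. The return map depends smoothly on the first integrals, so on nearby level sets it is also a contraction, with a nearby fixed point. This proves orbital stability. For solutions close enough to $\Gamma$, \eqref{trans} and \eqref{exact} show that each return multiplies $E$ by at most $e^{-\pi b/\eps}$. Their mediators stay uniformly apart, and each $u_p$ makes one turn per return. The return times are bounded, so the remaining claims follow.
\end{IEEEproof}

The converse uses a balance between frequencies and contraction rates that holds throughout the phase space.

\begin{proposition}\label{converse}
\textbf{(Too few mediators)} If $m+n\cos2\alpha\le0$, then $E(t)\not\to0$ for almost every initial condition.
\end{proposition}

\begin{IEEEproof}
We use the original time of \eqref{model}. Define
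\[
C_\pm=\sum_{j,p}\cos(\phi_p-\theta_j\pm\alpha).
\]
The divergence of \eqref{model} is $-(C_-+C_+)$. The sum-to-product formulas give
\begin{equation}\label{vand}
\frac d{dt}\sum_{j<k}\log|e^{\ii\theta_j}-e^{\ii\theta_k}|=-\frac{n-1}2\,C_- .
\end{equation}
Apply the identity
\[
\sin2\alpha\,\sin(y-\alpha)=\cos2\alpha\,\cos(y-\alpha)-\cos(y+\alpha)
\]
to each term of \eqref{model}. This yields
\begin{equation}\label{balance}
\sin2\alpha\,\frac d{dt}\sum_{j,p}(\theta_j-\phi_p)=c_1C_-+c_2(C_-+C_+),
\end{equation}
where $c_1=(n+m)(1+\cos2\alpha)>0$ and $c_2=-(m+n\cos2\alpha)\ge0$.

After discarding a null set, we may assume that the $\theta_j(0)$ are distinct. Suppose that $E\to0$. Then \eqref{vand} gives $\int_0^tC_-\to+\infty$. The hypothesis implies $m<n$, and $|F|\le m/n$, so eventually $|F+\Delta|<1$. By \eqref{u}, no $u_p$ can then cross $\pi/2$ upward or $-\pi/2$ downward, modulo $2\pi$. Hence all differences $\theta_j-\phi_p$ are bounded.

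Integrating \eqref{balance} now forces $c_2>0$ and $\int_0^t(C_-+C_+)\to-\infty$. Thus the Jacobian determinant of the flow tends to infinity at this initial condition. The integral of that determinant over the torus is constant in time. By Fatou's lemma, it can tend to infinity only on a null set.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}

Part (ii) is Proposition \ref{converse}. For part (i), first suppose that $n+m\cos2\alpha>0$. Consider the locked solution of \cite{Qin}, given by
\[
\phi_p-\theta_j=-\arctan\Big(\frac{n-m}{n+m}\tan\alpha\Big)\quad\text{for all }j,p .
\]
The linearization performed there is valid for any $n$ and $m$. Put $S=|n+me^{2\ii\alpha}|$. Modulo common rotations, the eigenvalues are
\[
-S,\qquad-\frac{m(m+n\cos2\alpha)}S,\qquad-\frac{n(n+m\cos2\alpha)}S,
\]
with multiplicities $1$, $n-1$ and $m-1$. All are negative. The second equals $-n\kappa$, so \eqref{trans} gives the estimate in Definition \ref{def}.

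Now suppose that $n+m\cos2\alpha\le0$. Then $m>n$, $\alpha>\pi/4$ and $\eps\ge0$. If $\alpha<\alpha_m$, then $\sin2\alpha>1/(m-1)$, and Proposition \ref{trap} applies. If $\alpha\ge\alpha_m$, then $(n,m)\notin\mathcal X$ because the triple is not exceptional, and Proposition \ref{splay} applies. Both propositions yield chimeras when $\eps>0$, that is, when $n+m\cos2\alpha<0$. \hfill$\blacksquare$

\section{Results for General Networks}\label{sec:gen}

The simulations in \cite{Qin} also suggest that mediators help inside networks that are not bipartite. To study this, add an input $d_j(t)$ to the right-hand side of \eqref{model:a}. It can represent a frequency offset and all other connections of oscillator $j$. The mediators remain identical and are linked only to the $n$ mediated oscillators. We consider $\alpha>\pi/4$, where the locked solution above is unstable for large $m$.

\begin{theorem}\label{general}
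\textbf{(Arbitrary surroundings)} For each $\alpha\in(\pi/4,\pi/2)$ there is $c>0$ with the following property. Let $2\le n\le cm$ and $\gamma=c\sqrt{mn}$. There is an open set of initial phases, meeting $\mathcal M$, from which all continuous inputs with $|d_j(t)|\le\gamma$ give
\begin{align*}
|\theta_j(t)-\theta_k(t)|\le{}&e^{-\gamma t}|\theta_j(0)-\theta_k(0)|\\
&+\int_0^te^{-\gamma(t-r)}|d_j(r)-d_k(r)|\,dr
\end{align*}
for all $j,k\in\mathcal N_n$ and $t\ge0$.
\end{theorem}

\begin{IEEEproof}
The reduction \eqref{mob}--\eqref{zeta} remains valid with $F+\Delta=-\dot\Theta$. Set $\mu=\sqrt{n/m}\le\sqrt c$, $Z=\zeta/\mu$ and $\Lambda=\max_{j,k}|\theta_j-\theta_k|$. Let a prime denote the derivative with respect to $\sqrt{mn}\,t$, where $t$ is the original time. Then
\begin{align*}
Z'&=\tfrac R2(1-\mu^2Z^2)-\ii Z\Theta',\\
\theta_j'&=\im\big(\mu^{-1}Ue^{-\ii(2\alpha+\delta_j)}\big)+d_j/\sqrt{mn}.
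\end{align*}
Put $Z_*=\ii|2\cos2\alpha|^{-1/2}$ and consider $|Z-Z_*|\le1$. The implied constants below depend only on $\alpha$.

At $\xi^*$ we have $|U-\zeta|=(1-\rho^2)\rho^{m-1}/|1-z^m|\le\rho^2$. Hence $\mu^{-1}U=Z+O(\mu)$ for $\xi$ sufficiently near $\xi^*$. Since $\Theta'$ is a convex combination of the $\theta_j'$,
\[
Z'=\tfrac12-\ii Z\im(Ze^{-2\ii\alpha})+O(\sqrt c+\Lambda).
\]
Without the error term, $Z_*$ is an equilibrium. Its Jacobian has determinant $|\cos2\alpha|$ and trace $-k_*$, where $k_*=|Z_*|\sin2\alpha>0$. Choose a small Lyapunov ellipse around $Z_*$ in which $\re(Ze^{-2\ii\alpha})\ge3k_*/4$. The field points strictly into this ellipse whenever $\Lambda\le\Lambda_0$, provided that $\Lambda_0$ and $c$ are small.

In this region, the mean value theorem gives
\[
(\theta_j-\theta_k)'=-k_{jk}(t)(\theta_j-\theta_k)+(d_j-d_k)/\sqrt{mn}
\]
with $k_{jk}\ge k_*/2$. If $4c<k_*\Lambda_0$, the inequality $\Lambda\le\Lambda_0$ is preserved as well. The region is therefore forward invariant. Taking $Z(0)=Z_*$, $\Lambda(0)<\Lambda_0$ and $\xi$ near $\xi^*$ gives an open set of initial phases. For $c\le k_*/2$, variation of constants completes the proof.
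\end{IEEEproof}

For example, fix any finite undirected Kuramoto-Sakaguchi network with $\alpha\in(\pi/4,\pi/2)$ and arbitrary weights and frequencies. Select $n$ of its nodes and attach $m$ mediators to them. The resulting inputs are bounded independently of $m$. For large $m$, Theorem \ref{general} gives an open set of solutions whose asymptotic mismatch is $O(m^{-1/2})$, whatever the other nodes do.

Suppose further that two selected nodes have the same natural frequency and the same weights to all other nodes. Then $|d_j-d_k|\le L|\theta_j-\theta_k|$ with $L$ independent of $m$. On the same open set, these two nodes synchronize exponentially once $\gamma>L$.

\section{Conclusion}\label{sec:con}

Outside the exceptional triples, remote synchronization in \eqref{model} is stable exactly when $m+n\cos2\alpha>0$. The companion quantity $n+m\cos2\alpha$ determines which state our proof provides. When it is positive, the state is locked. When it is negative, the mediators stay apart and keep overtaking the oscillators that they synchronize.

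The conjecture of \cite{Qin} remains open for the nine networks in $\mathcal X$ when $\alpha\ge\alpha_m$. We have also not determined the size of the basins or treated true delays on the mediators' edges.

\appendix

\begin{lemma}\label{sector}
Let $m\ge3$ and
\[
\mathcal S=\Big\{w\in\mathbb C:\tfrac13\le|w|\le2,\ |\arg w|\le\arcsin\tfrac1{m-1}\Big\}.
\]
For each $\eta>0$ there is an open neighborhood $\Xi$ of $\xi^*$ such that the following holds for all $\xi\in\Xi$, $|z|<1$ and $\chi$. Some $w\in\mathcal S$ satisfies $|U-\zeta w|\le\eta$, and $V\ge-\frac13\log(1-\rho^2)-K$ with $K$ depending only on $m$.
\end{lemma}

\begin{IEEEproof}
At $\xi^*$, expanding \eqref{mob} in a geometric series and averaging gives $U=\zeta w$, where
\[
w=\frac{1-\rho^{m-2}e^{\ii s}}{1-\rho^me^{\ii s}},\qquad s=m\arg z .
\]
As $s$ varies, $w$ traces the circle with real diameter $[w_-,w_+]$, where $w_\pm=(1\pm\rho^{m-2})/(1\pm\rho^m)$. We have $w_-\ge(m-2)/m$ and $w_+\le2$. With $\rho=e^{-\ell}$, the largest value of $\sin|\arg w|$ is
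\[
\frac{w_+-w_-}{w_++w_-}=\frac{\sinh\ell}{\sinh((m-1)\ell)}\le\frac1{m-1}.
\]
Hence $w\in\mathcal S$.

For $\xi$ in a fixed small neighborhood of $\xi^*$, the $\xi_p$ are uniformly separated. Thus all but at most one of the numbers $|1-z\xi_p|$ exceed a constant $c_0>0$. The remaining one is at least $(1-\rho^2)/2$. Since $1-2/m\ge1/3$, the bound on $V$ follows.

By \eqref{ids}, $|e^{\ii u_p}-\zeta|\le(1-\rho^2)/c_0$ for all but at most one $p$. So there is $\rho_1<1$ such that, for $\rho\ge\rho_1$, the mean field $U$ is within $\eta$ of $\zeta(m-1+e^{\ii v})/m$ for some real $v$. The factor $(m-1+e^{\ii v})/m$ lies in $\mathcal S$. For $\rho\le\rho_1$, the claim follows from the case $\xi=\xi^*$ by uniform continuity, after shrinking $\Xi$.
\end{IEEEproof}

\begin{lemma}\label{numbers}
Under the hypotheses of Proposition \ref{splay}, we have $\eps>0$, $x_0\ge0.938$, and
\begin{gather*}
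\hat a\le1.07,\qquad\hat b\le0.119,\qquad\nu(x_0)\le0.116,\\
\nu(x_1)\le0.188,\qquad m\nu(x_1)\le1.88 .
\end{gather*}
On the half-plane $x\ge x_1$,
\[
|\nabla g|\le0.204,\quad\osc g\le0.232,\quad\big\|\sup_{x\ge x_1}|\nabla g|\big\|\le0.121 .
\]
For each fixed $x\ge x_0$, $\|g(x,\cdot)\|\le0.063$.
\end{lemma}

\begin{IEEEproof}
We have $\cos2\alpha<0$ and $\sin2\alpha\le1/(m-1)$. Thus
\[
n\eps\ge m-n-m\Big(1-\sqrt{1-(m-1)^{-2}}\Big),
\]
and the last subtracted term decreases with $m$. Also, $m\nu(x_0)=(1/\eps+2)/m$. Since $(n,m)\notin\mathcal X$, one of the following three columns applies:
\[
\begin{array}{c|ccc}
m-n&1&2&\ge3\\\hline
m\ge&10&6&5\\
n\ge&9&4&2\\
n\eps\ge&0.938&1.878&2.84\\
m\nu(x_0)\le&1.16&0.69&0.55
\end{array}
\]
This gives $\nu(x_0)\le0.116$. It also gives the bounds on $\hat a=|\cos2\alpha|/(n\eps)$ and $\hat b=\sin2\alpha/(n\eps)$. The inequality $\log(1+2\eps)\ge2\eps/(1+\eps)$ yields $x_0\ge m\eps/a\ge n\eps$.

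The ratio
\[
\frac{\nu(x_1)}{\nu(x_0)}=\frac{\sinh^2(x_0/m)}{\sinh^2((x_0-0.2)/m)}
\]
decreases in both $x_0$ and $m$. It is less than $1.62$ at $(x_0,m)=(0.938,10)$ and at $(1.878,5)$. This proves both bounds on $\nu(x_1)$.

Put $q_0=e^{-x_0}$ and $q=e^{-x_1}=e^{0.2}q_0$. The function $|\nabla g|=\frac2n|e^x-e^{\ii s}|^{-1}$ decreases with $x$. The four quantities involving $g$ are therefore at most, in the order stated,
\begin{gather*}
\frac2n\,\frac q{1-q},\qquad\frac2n\log\frac{1+q}{1-q},\\
\frac2n\,\frac q{\sqrt{1-q^2}},\qquad\frac2n\Big(\frac12\sum_{k\ge1}\frac{q_0^{2k}}{k^2}\Big)^{1/2}.
\end{gather*}
The last two follow from Parseval's identity. For the second, the disc $|w-1|\le q$ has diameter $\log\frac{1+q}{1-q}$ in the hyperbolic metric $|dw|/\re w$, and this metric dominates $|d\log w|$.

Each of the four expressions is $q_0/n$ times an increasing function of $q_0$. In every column of the table, $q_0\le e^{-0.938}$ and $q_0/n\le e^{-0.938}/9$. It is thus enough to evaluate them at $n=9$ and $x_0=0.938$. There they are less than $0.2036$, $0.2314$, $0.1210$ and $0.0628$, respectively.
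\end{IEEEproof}

\end{document}
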